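# Permutation Invariance versus Marginal Coverage in Relaxed Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression with an intercept attains its nominal marginal coverage even when the model is wrong. Relaxed Quantile Regression (RQR) uses a loss that is invariant to swapping the two bounds, and its coverage has been proved at a single input. We show how far that guarantee extends to fitted models. We study nonnegative, piecewise smooth, permutation-invariant losses of the two residuals that vanish at a perfect prediction and have a nondegenerate optimum for at least one noise law. If such a loss is locally Lipschitz and has exact coverage at a single input, then its global population minimizer can have marginal coverage arbitrarily close to zero, already in a linear model with one covariate. This applies to RQR, to its width-regularized version, and to the pinball loss on sorted outputs. Without the Lipschitz condition, exact marginal coverage holds if and only if the loss is a pinball loss of the log-ratio of residual to half-width, up to a positive factor and a term that ignores the width. For RQR we also find the sharp limits on coverage given the range of fitted widths.

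## 1 Introduction

Prediction intervals are often learned by fitting a lower and an upper quantile (Koenker & Bassett, 1978). This method has two guarantees. If the model can represent the conditional quantiles, the population solution has the target coverage α at every input. If it cannot, an intercept in each output still ensures *marginal* coverage of at least α. The second guarantee is the one that needs no modeling assumption.

Pouplin et al. (2024) proposed RQR, which applies the pinball loss to the product $(y-\mu_1)(y-\mu_2)$. Neither output is designated as the upper bound, so the loss is *permutation invariant* and any pair of outputs defines an interval. Their Theorem 3.1 gives coverage α when the bounds are optimized freely at one input, which is the first guarantee. We ask whether RQR, or a better permutation-invariant loss, can also have the second.

We make three **contributions**.

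**(1)** We show that RQR can have marginal coverage near zero on a problem where quantile regression, with the same linear model, has exact conditional coverage. We also give sharp coverage bounds in terms of the fitted widths (Section 3.1).

**(2)** We prove that the failure extends to a whole class of losses (Section 3.2). The class consists of nonnegative, piecewise smooth, permutation-invariant functions of the residuals that vanish at a perfect prediction and are well posed for one noise law. Every locally Lipschitz member with exact single-input coverage has worst-case marginal coverage zero.

**(3)** We characterize the members of this class that always have exact marginal coverage. They all depend on the width through the same logarithmic term (Section 3.3).

## 2 Background

**Setting.** Fix $\alpha\in(0,1)$, and let $\tau=(1-\alpha)/2$ and $\rho_\alpha(t)=t(\alpha-\mathbb I_{t<0})$. For outputs $\mu_1,\mu_2$ and target $y$, write
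$$m=\frac{\mu_1+\mu_2}{2},\qquad r=\frac{\mu_2-\mu_1}{2},\qquad z=y-m,\qquad C=\mathbb I_{|z|\le |r|}.$$
The indicator $C$ records whether $y$ lies between the outputs. Any loss of the two residuals is a function $\ell(z,r)$. Permutation invariance means that $\ell$ is even in $r$.

A *problem* is a law of $(X,Y)\in\mathbb R^2$ in which $X$ takes finitely many values and $Y$ given $X$ has a bounded, compactly supported density. A *fit* $\theta=(m,r)$ is a pair of affine functions of $x$, identified with its coefficients in $\mathbb R^4$. Its risk and marginal coverage are
$$R(\theta)=\mathbb E\,\ell(Y-m(X),r(X)),\qquad F(\theta)=\mathbb E\,C.$$
A *minimizer* is a global minimizer with finite risk. The *mirror image* of $(m,r)$ is $(m,-r)$, which gives the same intervals. In a *single-input* problem $X$ is constant, and we identify a fit with its value in $\mathbb R^2$.

**Quantile regression (QR).** The loss is $\rho_\tau(y-\mu_1)+\rho_{1-\tau}(y-\mu_2)$. Optimality of the two intercepts gives $\mathbb P(Y<\mu_1(X))\le\tau$ and $\mathbb P(Y>\mu_2(X))\le\tau$, so $F\ge\alpha$ (Koenker & Bassett, 1978; Takeuchi et al., 2006). Sorting the outputs after training preserves this bound. Sorting them inside the loss gives a permutation-invariant loss, which we call *sorted QR*.

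**Relaxed quantile regression.** Since $\kappa=(y-\mu_1)(y-\mu_2)=z^2-r^2$, the RQR loss is $\rho_\alpha(z^2-r^2)$. The width-regularized loss RQR-W, with penalty weight $\lambda/2$ and the level correction of Pouplin et al., is
$$\rho_{\alpha+\lambda}(\kappa)+\lambda r^2=\rho_\alpha(z^2-r^2)+\lambda z^2 .$$

De Leon et al. (2026a) identify the single-input target of RQR as a mean-preserving interval. They note that restricted models satisfy only design-weighted score equations and need not attain conditional coverage. Anand et al. (2024) remark that outliers can make RQR bounds cross and harm conditional coverage nearby. These are the closest earlier observations we know of. Our results concern marginal coverage and an entire class of losses.

**The class of losses.** We use the following regularity conditions.

**Definition 2.1 (Admissible Loss).** A loss $\ell:\mathbb R^2\to[0,\infty]$ is *admissible* if:

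1. it is even in $r$, continuous away from the origin, finite where $zr\ne0$, and $\ell(0,0)=0$;
2. it is $C^2$ off finitely many lines through the origin;
3. its gradient extends continuously from each side to the half-lines $z=\pm r$, $r\neq0$.

We include $z=0$, $r=0$, $z=\pm r$ and all mirror images among the exceptional lines. Points off these lines are called *smooth*.

**Definition 2.2 (Valid and Well-Posed Losses).** A loss is *valid* if every minimizer of every single-input problem has coverage exactly α.

A problem is *regular* if:

1. its risk tends to infinity with $\|\theta\|$ and has exactly one minimizer up to mirror image;
2. the risk is $C^2$ near that minimizer, with positive definite Hessian;
3. at each value of $X$, the fitted interval has positive width and the conditional density is continuous near its endpoints.

A loss is *well posed* if at least one single-input problem is regular and has positive density at both fitted endpoints.

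Validity is the conclusion of Theorem 3.1 of Pouplin et al. Well-posedness asks for the usual nondegeneracy conditions of M-estimation at just one noise law. RQR, RQR-W and sorted QR are admissible, locally Lipschitz, valid and well posed (Appendix B.1).

| Property | QR | Sorted QR | RQR, RQR-W | Smooth loss (4) | Log loss (3) |
|---|---|---|---|---|---|
| Permutation invariant | ✗ | ✓ | ✓ | ✓ | ✓ |
| Locally Lipschitz | ✓ | ✓ | ✓ | ✓ | ✗ |
| Exact single-input coverage | ✓ | ✓ | ✓ | ✗ | ✓ |
| Guaranteed marginal coverage | α | 0 | 0 | α | α |

*Table 1: Coverage of population minimizers in linear models with intercepts.*

## 3 Marginal Coverage of Permutation-Invariant Losses

### 3.1 Locating the Limitation of RQR

We begin with an example in which the noise is asymmetric and its skew changes sign with $x$.

**Proposition 3.1 (RQR Can Fail Where QR Is Exact).** *For every $\varepsilon>0$ there is a problem with $X\in\{-1,0,1\}$ on which linear QR has conditional coverage exactly α at all three inputs, while every RQR minimizer has marginal coverage below $\varepsilon$.*

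The cause is that RQR weights each coverage error by the fitted width. To quantify this, consider
$$\ell_\phi(z,r)=\rho_\alpha\big(\phi(|z|)-\phi(|r|)\big)+\lambda z^2, \tag{1}$$
where $\phi$ is $C^1$ on $(0,\infty)$ with $\phi'>0$. We extend (1) to the axes by continuity and set $\ell_\phi(0,0)=0$. We require $\lambda>0$, except that $\lambda=0$ is allowed when $\phi(t)=t^2$. The choice $\phi(t)=t^2$ gives RQR and RQR-W.

We measure coverage error by the odds ratio
$$\omega=\frac{F}{1-F}\Big/\frac{\alpha}{1-\alpha}.$$

**Theorem 3.2 (Sharp Coverage Limits).** *Fix $0<r_-<r_+$ and let $K=r_+/r_-$.*

*(a) Over all problems and all minimizers of (1) with $r_-\le|r(X)|\le r_+$, the infimum and supremum of $\omega$ are $1/\Gamma$ and $\Gamma$, where*
$$\Gamma=\frac{\max_{r_-\le t\le r_+}t\phi'(t)}{\min_{r_-\le t\le r_+}t\phi'(t)} .$$
*For RQR and RQR-W, $\Gamma=K^2$.*

*(b) For RQR and RQR-W minimizers whose outputs do not cross, meaning $r_-\le r(X)\le r_+$, the same holds with $\Gamma=(K+1)^2/(4K)$.*

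For example, take $\alpha=0.9$ and let fitted widths vary by a factor of ten. Coverage can fall to about $0.75$ without crossing and to about $0.083$ with crossing. As $K\to\infty$, both limits tend to zero.

The proof also gives $\operatorname{Cov}(r,C)=\mathbb E[r]\,(\alpha-F)$ in case (b). For these fits, the width–coverage correlation of Feldman et al. (2021) vanishes exactly when *marginal* coverage is correct. Its vanishing therefore gives no further evidence of conditional coverage.

### 3.2 An Impossibility Theorem for Lipschitz Losses

One might hope to remove the width weighting by changing the loss. Sorted QR, for instance, has no such weighting. Our main result shows that this does not restore the guarantee.

**Theorem 3.3 (No Marginal Guarantee).** *Let $\ell$ be admissible, well posed, valid and locally Lipschitz on $\mathbb R^2$. For every $\varepsilon>0$ there is a problem whose risk attains its minimum and whose minimizers all have marginal coverage at most $\varepsilon$.*

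The theorem concerns global minimizers of the population risk, so the failure is due to neither sampling nor optimization. It holds for every $\alpha<1$, so raising the nominal level does not help.

The proof has three steps.

1. Exact single-input coverage forces a convex kink in the loss where a bound meets the target.
2. Because of this kink, an arbitrarily small subpopulation can hold the fit at $(\mu_1,\mu_2)=(-x,x)$. Moving away has a cost linear in the distance.
3. The remaining mass is placed outside the intervals, close to the crossing point, at many well-separated scales. Permutation invariance cancels its first-order pull on the width. Any given displacement can substantially help only one scale, and this gain is smaller than the cost in step 2.

### 3.3 Resolution: A Logarithmic Loss

Theorem 3.2 points to $\phi=\log$, for which $\Gamma=1$. This choice is forced, even among losses that are not assumed to have pinball form.

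**Theorem 3.4 (Characterization of Exact Marginal Coverage).** *Let $\ell$ be admissible and well posed. Every minimizer of every problem has marginal coverage exactly α if and only if there are $c>0$ and a function $h$ such that*
$$\ell(z,r)=c\,\rho_\alpha\big(\log|z/r|\big)+h(z)\qquad\text{whenever } zr\neq0. \tag{2}$$

Pinball losses of a monotone transform are classical quantile scores (Gneiting, 2011). The content of the theorem is that the logarithm is necessary. A concrete choice replaces the difference $z^2-r^2$ in RQR-W with a log-ratio:
$$\ell^{\log}(z,r)=\rho_\alpha\big(\log|z/r|\big)+\lambda z^2,\qquad\lambda>0. \tag{3}$$
It equals $0$ at the origin and $+\infty$ elsewhere on the axes.

**Proposition 3.5 (Coverage in General Models).** *The loss (3) is admissible and well posed. Let $(X,Y)$ have any law with $\mathbb EY^2<\infty$, possibly an empirical law, on any input space. If measurable functions $m,r$ have finite risk that cannot be lowered by slightly rescaling $r$, then*
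$$\mathbb P(|z|<|r|)\le\alpha\le\mathbb P(|z|\le|r|).$$
*A minimizer exists when $m$ and $r$ range over a finite-dimensional function space containing the constants.*

Rescaling $r$ is a change to a network's final linear layer. The coverage bound therefore holds at every finite local minimum of such a network's unpenalized risk.

A Lipschitz loss can also keep the lower bound on coverage, provided it gives up exactness.

**Proposition 3.6 (A Conservative Alternative).** *The loss*
$$\ell^{\rm sm}(z,r)=(|r|-|z|)_+^2-\alpha r^2+\tfrac{\alpha}{1-\alpha}z^2 \tag{4}$$
*is admissible and locally Lipschitz. Every minimizer of every problem has $F\ge\alpha$. In single-input problems the inequality is always strict.*

## 4 Conclusion

Within the class studied here, a permutation-invariant loss cannot combine local Lipschitz continuity, exact single-input coverage and any positive marginal guarantee. Exact marginal coverage requires the logarithmic form (2).

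These are worst-case statements about minimizing one pointwise loss. They do not cover batch-level penalties such as the orthogonality penalty of RQR-O, or a separate calibration step such as conformalization (Romano et al., 2019). We have run no experiments, and the numerical behavior of the singular loss (3) remains to be studied.

## A Extended Related Work

**Losses for intervals.** Brehmer & Gneiting (2021) and Fissler et al. (2021) ask which intervals of a single distribution minimize an expected loss. We instead ask which guarantees survive when inputs share parameters. De Leon et al. (2026b) develop regression and dynamic models for a tilted RQR loss.

**Coverage of QR.** Bai et al. (2021), Duchi (2025) and Gibbs et al. (2025) study the coverage error of QR caused by finite samples. The failures shown here occur in the population.

**Tools.** Lemma B.2 is an influence-function calculation (Hampel, 1974), and its conclusion is a form of Osband's principle (see Fissler & Ziegel, 2016). The stability of sharp minima under small Lipschitz perturbations is a standard idea in optimization (see Burke & Ferris, 1993, for sharp minima). Equation (5) is a weighted score equation of the kind noted by De Leon et al. (2026a).

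## B Theory and Proofs

For a finite measure $\Pi$ on pairs $(x,y)$, write $R_\Pi(\theta)=\int\ell(y-m(x),r(x))\,d\Pi$. We use the same notation for signed measures when the integral is finite. Admissible losses are lower semicontinuous, and by Fatou's lemma so are their risks under positive measures.

Let $\theta^\times$ be the *crossing fit* $m(x)=0$, $r(x)=x$. Let $d(\theta)$ be the distance from $\theta$ to the nearer of $\theta^\times$ and its mirror image.

We use one standard fact. If continuous risks converge locally uniformly and are uniformly coercive, then their minimizers approach the set of minimizers of the limit.

### B.1 The standard losses satisfy the assumptions

Admissibility and local Lipschitz continuity are immediate.

At a single-input minimizer of RQR-W with $\lambda\ge0$, the value $r^2$ minimizes $t\mapsto\mathbb E\rho_\alpha(z^2-t)$ over $t\ge0$. It is therefore an α-quantile of $z^2$, which proves validity.

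For well-posedness take $Y$ uniform on $[-1,1]$. Where $|m|+|r|<1$, the risk equals
$$(\alpha+\lambda)\big(\tfrac13+m^2\big)-\alpha r^2+\tfrac23|r|^3 .$$
This has a local minimum at $(0,\alpha)$ with positive definite Hessian. The risk is convex in the coordinates $(m,m^2-r^2)$, so this is the unique global minimum up to mirror image. It is coercive because $\mathbb E|\kappa(Y)|$ is a norm on quadratic polynomials $\kappa$.

For sorted QR, the single-input risk on $\{\mu_1\le\mu_2\}$ is the sum of two pinball risks. Validity follows, and the same uniform law gives well-posedness.

### B.2 Proof of Proposition 3.1

Fix $0<\delta<\min(\varepsilon,1)$ and let $\eta>0$ be small. With probability $1-\delta$, let $X=0$ and let $Y$ be uniform on $[-\eta,\eta]$. Otherwise let $X=\pm1$ with equal probability, and set
$$Y=-\alpha\eta X\ \text{ with probability }1-\tau,\qquad Y=X\ \text{ with probability }\tau .$$

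Up to mirror image, two fits have zero loss at $x=\pm1$. The first has outputs $-\alpha\eta x$ and $x$, which meet at the origin. The second does not cross on $[-1,1]$ and has outputs $\pm(1+\alpha\eta)/2$ at $x=0$.

The values of a monic quadratic at two separated points determine its coefficients affinely, and simple roots are locally Lipschitz in the coefficients. So the inputs $\pm1$ contribute risk at least $c\delta\min(1,D)$, where $D$ is the distance to these fits and $c>0$ does not depend on small $\eta$.

The first fit has total risk at most $\alpha\eta^2/3$. Hence every minimizer has $D=O(\eta^2/\delta)$. For small $\eta$ it cannot lie near the second fit, where the conditional risk at $x=0$ is close to $(1-\alpha)/4$.

Near the first fit, the conditional risk at $x=0$ is at least
$$\alpha\,\mathbb E[\kappa\mid X=0]=\alpha\eta^2/3+\alpha\mu_1(0)\mu_2(0).$$
Moving a distance $D$ thus saves at most $O(D^2)$ and costs at least $c\delta D$. For small $\eta$, the first fit is the only minimizer up to mirror image. Fix such an $\eta$.

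It remains to remove the atoms at $x=\pm1$. Spread each atom over a very short interval, placing mass exactly $\tau$ of the larger atom outside $[-\alpha\eta,\alpha\eta]$. Then mix in a small amount of the uniform law on $[-\eta,\eta]$. At all three inputs, the unique $\tau$- and $(1-\tau)$-quantiles are now $-\alpha\eta$ and $\alpha\eta$. Linear QR returns these constants and has exact conditional coverage.

As the modification vanishes, the RQR risks converge locally uniformly. They are uniformly coercive, since the laws at $x=\pm1$ each keep two separated clusters. The fitted interval at $x=0$ therefore shrinks to a point, and marginal coverage is at most $\delta+o(1)<\varepsilon$. ∎

### B.3 Proof of Theorem 3.2

**Bounds.** Away from the endpoints, $\partial_r\ell_\phi=\operatorname{sgn}(r)\phi'(|r|)(C-\alpha)$. Perturbing $r$ at a minimizer and using dominated convergence gives
$$\mathbb E\big[g(X)\operatorname{sgn}(r)\phi'(|r|)(C-\alpha)\big]=0\quad\text{for every affine }g. \tag{5}$$

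Suppose a positive weight $w$ satisfies $\mathbb E[w(C-\alpha)]=0$. Then $(1-\alpha)\mathbb E[wC]=\alpha\mathbb E[w(1-C)]$, so
$$\omega=\frac{\mathbb E[w\mid C=0]}{\mathbb E[w\mid C=1]}. \tag{6}$$
For (a), take $g=r$, which gives $w=|r|\phi'(|r|)$. For (b), take $g=r_-+r_+-r$. This gives the weight $w=r(r_-+r_+-r)$, which lies between $r_-r_+$ and $(r_-+r_+)^2/4$. Both bounds follow from (6).

For sharpness, we show that (5) is essentially the only constraint.

**Lemma B.1.** *Let $X$ take at least three values, all nonzero, with probabilities $p_x>0$. Suppose numbers $c_x\in(0,1)$ satisfy*
$$\sum_xp_x\,g(x)\operatorname{sgn}(x)\phi'(|x|)(c_x-\alpha)=0\quad\text{for every affine }g. \tag{7}$$
*Then there are problems with this law of $X$ whose minimizers exist, converge to $\theta^\times$ up to mirror image, and have conditional coverage converging to $c_x$.*

*Proof.* Let $Y=S\big(|X|+\eta(U-c_X)\big)$, where $S$ is a fair sign, $U$ is uniform on $[0,1]$, and $S,U,X$ are independent. Since $\mathbb E[Y\mid X]=0$, we have $\mathbb Ez^2=\mathbb EY^2+\mathbb Em(X)^2$. Subtract the constant $\lambda\mathbb EY^2$ from the risk. What remains is nonnegative and is $O(\eta)$ at $\theta^\times$.

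Consider any fits whose remaining risk is $O(\eta)$ as $\eta\to0$. Then $m(x)\to0$ at each input. For $\lambda>0$ this follows from the quadratic term. For $\phi(t)=t^2$ it follows because the values of $\kappa$ at $Y$ and $-Y$ differ by $4|Ym|$. Strict monotonicity of $\phi$ then gives $|r(x)|\to|x|$.

Near $|x|$ the function $\phi$ is bi-Lipschitz. So both quantities $|Y|\pm m(x)-|r(x)|$ have mean absolute value $O(\eta)$. Hence $m(x)=O(\eta)$ and $|r(x)|=|x|+O(\eta)$. Two of the inputs share the sign of $r(x)/x$, so after mirroring the fit is $\theta^\times+\eta\Delta$ with $\Delta$ bounded. In particular, minimizers exist.

The remaining risk divided by $\eta$ converges, locally uniformly in $\Delta=(\Delta_m,\Delta_r)$, to
$$\sum_xp_x\,\phi'(|x|)\,\mathbb E\rho_\alpha\big(U-c_x-S\Delta_m(x)-\operatorname{sgn}(x)\Delta_r(x)\big).$$
This function is convex. Its gradient at $0$ vanishes by (7) and the symmetry of $S$. Its Hessian there is the positive definite form $\sum_xp_x\phi'(|x|)\big(\Delta_m(x)^2+\Delta_r(x)^2\big)$. Thus $\Delta\to0$ along minimizers, and the coverage at $x$ tends to $\mathbb P(U\le c_x)=c_x$. ∎

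**Sharpness of (a).** Use the inputs $\pm s,\pm t$, with distinct $s,t\in(r_-,r_+)$. Let $c_x$ be even in $x$, close to $0$ at $\pm s$ and close to $1$ at $\pm t$. Choose even masses $p_x$ that satisfy (7) for $g(x)=x$. The equation for $g=1$ holds by symmetry. By Lemma B.1 and (6), $\omega$ approaches $s\phi'(s)/(t\phi'(t))$. This can be made arbitrarily close to either $\Gamma$ or $1/\Gamma$.

**Sharpness of (b).** Use the inputs $s,(s+t)/2,t$, with $r_-<s<t<r_+$. Let $c_x$ be close to $0$ at the outer inputs and close to $1$ at the middle one, or the reverse. Choose the masses so that $p_xx(c_x-\alpha)$ is proportional to $(1,-2,1)$, which gives (7). The weight $x(s+t-x)$ equals $st$ at the outer inputs and $(s+t)^2/4$ at the middle one. Apply Lemma B.1 and (6), and let $s\downarrow r_-$ and $t\uparrow r_+$. ∎

### B.4 Exact coverage forces a kink

In this subsection $\ell$ is admissible but need not be Lipschitz.

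**Lemma B.2.** *Let $P$ be a regular problem with minimizer $\theta^*$ and Hessian $H$. Fix an input $x$, equal to the unique input if $P$ is single-input. Suppose all minimizers of $(P+qQ)/(1+q)$ have coverage α, for every $q\ge0$ and every $Q=\delta_x\otimes\mathrm{Unif}(I)$ with $I$ a bounded interval. Put $v=H^{-1}\nabla F(\theta^*)$. Then, whenever $(y-m^*(x),r^*(x))$ is smooth,*
$$v\cdot\nabla_\theta\,\ell\big(y-m(x),r(x)\big)\Big|_{\theta=\theta^*}=C-\alpha .$$

*Proof.* Take $I$ to be a short closed interval around $y$ that gives only smooth points. Then $R_Q$ is $C^2$ near $\theta^*$, and $C$ is constant on $I$ for fits near $\theta^*$.

The function $R_P+qR_Q$ is coercive and lower semicontinuous, so it has a minimizer $\theta_q$. Since $R_Q\ge0$,
$$R_P(\theta_q)\le R_P(\theta^*)+qR_Q(\theta^*).$$
After mirroring, therefore, $\theta_q\to\theta^*$ as $q\to0$. Stationarity now gives
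$$\theta_q-\theta^*=-qH^{-1}\nabla R_Q(\theta^*)+o(q).$$

Exact coverage says that $F(\theta_q)-\alpha+q(C-\alpha)=0$, where $F$ denotes coverage under $P$. By regularity, $F$ is differentiable at $\theta^*$, and $F(\theta^*)=\alpha$. Dividing by $q$ and letting $q\to0$ yields $v\cdot\nabla R_Q(\theta^*)=C-\alpha$. Finally, shrink $I$ to $y$. ∎

For $r>0$, let $J_\pm(r)$ be the jump of $\partial_r\ell$ at $(\pm r,r)$, taken as the covered side minus the uncovered side. These jumps are continuous in $r$. Since $\ell$ is continuous, its derivative along the line $z=\pm r$ has no jump. Thus $\partial_z\ell$ jumps by $\mp J_\pm(r)$, and the gradient in $(m,r)$ jumps by $J_\pm(r)(\pm1,1)$.

With $g$ the average of the two one-sided gradients in $(m,r)$, it follows that
$$\ell(\pm r-\Delta_m,\,r+\Delta_r)=\ell(\pm r,r)+g\cdot\Delta+\tfrac12J_\pm(r)\,|\Delta_r\pm\Delta_m|+o(\|\Delta\|). \tag{8}$$

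From now on, $P_0$ is the single-input law supplied by well-posedness, and $f$ is its density. We translate it so that its minimizer is $(0,r_0)$ with $r_0>0$.

**Lemma B.3.** *If $\ell$ is valid and well posed, then $J_+(r_0)$ and $J_-(r_0)$ are nonzero, and at least one is positive.*

*Proof.* Apply Lemma B.2 to $P_0$ and take the jump of both sides at each endpoint. This gives $J_\pm(r_0)(v_r\pm v_m)=1$. Since $\nabla F=f(r_0)(1,1)+f(-r_0)(-1,1)$,
$$0<v^\top Hv=v\cdot\nabla F=\frac{f(r_0)}{J_+(r_0)}+\frac{f(-r_0)}{J_-(r_0)}. \qquad∎$$

The next two proofs share a construction. Let
$$\Pi_0=\delta_{r_0}\otimes P_0+\delta_{-r_0}\otimes P_0 .$$
A fit is determined by its values at $\pm r_0$, and these values are unconstrained. Hence $R_{\Pi_0}$ is coercive and has four minimizers: $\theta^\times$, the constant fit $\theta^\parallel=(0,r_0)$, and their mirror images.

To break this tie, note that $J_+(r_0)\ne0$ implies $\partial_r\ell(y_1,r_0)\ne0$ at some smooth point $(y_1,r_0)$. So there is an $x_1$ near $r_0$ such that $(y_1,x_1)$ is smooth and
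$$\ell(y_1,x_1)<\ell(y_1,r_0). \tag{9}$$
An observation at $(x_1,y_1)$ therefore favors $\theta^\times$ over $\theta^\parallel$.

### B.5 Proof of Theorem 3.3

Assume the hypotheses of the theorem. The first lemma builds the subpopulation that holds the fit in place.

**Lemma B.4.** *There are $c>0$ and a probability measure $\Pi$ such that, for all $\theta$,*
$$R_\Pi(\theta)-R_\Pi(\theta^\times)\ge c\min(1,d(\theta)).$$
*The measure $\Pi$ consists of finitely many atoms and a part whose density relative to $\Pi_0$ is bounded above and away from zero.*

*Proof.* By Lemma B.3, choose a sign $s$ with $J_s(r_0)>0$. By continuity, choose a positive $r_1\ne r_0$ with $J_s(r_1)>0$. Let $\mathcal X=\{\pm r_0,\pm r_1\}$ and
$$\Xi=M\delta_{(x_1,y_1)}+\sum_{x\in\mathcal X}\delta_{(x,\,s|x|)} .$$
By (9), we can fix $M$ so large that $R_\Xi(\theta^\times)<R_\Xi(\theta^\parallel)$. By (8), there is a linear functional $L$ with
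$$R_\Xi(\theta^\times+\Delta)-R_\Xi(\theta^\times)=L(\Delta)+N(\Delta)+o(\|\Delta\|),$$
where
$$N(\Delta)=\tfrac12\sum_{x\in\mathcal X}J_s(|x|)\,\big|\operatorname{sgn}(x)\Delta_r(x)+s\Delta_m(x)\big| .$$
If $N(\Delta)=0$, each of the affine functions $s\Delta_m\pm\Delta_r$ has two zeros, so $\Delta=0$. Thus $N$ is a norm.

We next cancel $L$ by reweighting $\Pi_0$. The gradient of $\ell(y-m,r)$ at $(m,r)=(0,r_0)$ is a bounded function of $y$ on the support of $P_0$. Its jumps at $y=\pm r_0$ are linearly independent by Lemma B.3, and $f$ is positive near both points. So this gradient does not lie almost surely in a proper subspace of $\mathbb R^2$. Its integrals against bounded functions under $P_0$ therefore fill $\mathbb R^2$. The same holds at $(0,-r_0)$.

Consequently there is a bounded function $\psi$ such that $R_{\psi\Pi_0}$ has derivative $-L$ at $\theta^\times$. Differentiation under the integral is justified because $\ell$ is locally Lipschitz and $\Pi_0$-almost every point is smooth.

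Put $\Xi'=\Xi+\psi\Pi_0$. The fits $\theta^\times$ and $\theta^\parallel$ have equal losses at $x=\pm r_0$. Hence, for some $c'>0$, the difference $R_{\Xi'}(\theta)-R_{\Xi'}(\theta^\times)$ is

- at least $c'd(\theta)$ near $\theta^\times$ and its mirror image, and
- at least $c'$ near $\theta^\parallel$ and its mirror image.

Consider $\Pi_0+q\Xi'$, which dominates $\Pi_0/2$ for small $q>0$. We bound its excess risk over $\theta^\times$ in three regions.

- In the four neighborhoods above, the stated bounds hold with $qc'$ in place of $c'$, because $\theta^\times$ minimizes $R_{\Pi_0}$.
- Outside a large ball that does not depend on small $q$, coercivity of $R_{\Pi_0}$ makes the excess at least $1$.
- On the rest of the ball, the excess of $R_{\Pi_0}$ has a positive lower bound and $R_{\Xi'}$ is bounded. So the excess has a positive lower bound for small $q$.

Fix such a $q$ and normalize. ∎

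The second lemma builds an uncovered population that has almost no influence on the fit.

**Lemma B.5.** *For every $\gamma>0$ there is a finitely supported probability measure $\nu$ on $\{|y|>|x|\}$ such that, for all $\theta$,*
$$R_\nu(\theta)-R_\nu(\theta^\times)\ge-\gamma\min(1,d(\theta)).$$

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant of $\ell$ on the ball of radius $3$. Choose $0<\xi<\min(1,\gamma/(4\Lambda))$. Under $\theta^\times$ we have $(z,r)=(y,x)$.

*One block.* Given $b\in(0,1)$, choose $x_0\in(0,b/4)$ so small that $\ell(\pm x_0,x_0)<\xi b/2$. Since $\ell\ge0$, the function $\ell(\cdot,x_0)$ cannot fall by $\xi b/2$ between $x_0$ and $x_0+b/2$. So there is a smooth point with $y_+\in(x_0,x_0+b/2)$ and $\partial_z\ell(y_+,x_0)\ge-\xi$. Similarly, there is one with $y_-\in(-x_0-b/2,-x_0)$ and $\partial_z\ell(y_-,x_0)\le\xi$.

Some mixture of $y_+$ and $y_-$ therefore has mean $\partial_z\ell$ in $[-\xi,\xi]$. Place this mixture at $x_0$ and $-x_0$ with equal probability. By permutation invariance, $\partial_z\ell$ is even in $r$ and $\partial_r\ell$ is odd. The resulting measure $\sigma$ is supported on uncovered points within distance $b$ of the origin, and
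$$G(A)=\int\ell(y-A_m,\,x+A_r)\,d\sigma,\qquad A\in\mathbb R^2,$$
satisfies $\|\nabla G(0)\|\le\xi$.

*Many scales.* Put $t_0=1$ and fix an integer $n\ge1/\xi$. For $k=1,\dots,n$, construct a block $\sigma_k$ with $b=\xi t_{k-1}$. Then choose $t_k\in(0,t_{k-1})$ so that $G_k(A)-G_k(0)\ge-2\xi\|A\|$ whenever $\|A\|\le t_k$. For $\|A\|\le1$ we have
$$G_k(A)-G_k(0)\ \ge\ \begin{cases}-2\xi\|A\|,&\|A\|\le t_k,\\ -\Lambda\|A\|,&t_k<\|A\|<t_{k-1},\\ -\Lambda\xi\|A\|,&\|A\|\ge t_{k-1}.\end{cases}$$
The last case uses $G_k\ge0$ and $G_k(0)\le\Lambda\xi t_{k-1}$, which follows from $\ell(0,0)=0$. For a given $A$, the middle case occurs for at most one $k$. The average over $k$ is therefore at least $-3\Lambda\xi\|A\|$.

Let $\nu=\frac1n\sum_k\sigma_k$. If $d(\theta)\le1$, then after mirroring we can write $\theta(x)=\theta^\times(x)+A+xB$ with $\|A\|,\|B\|\le d(\theta)$. Since $|x|\le\xi$ on the support of $\nu$, the term $xB$ changes the risk by at most $\Lambda\xi\|B\|$. The excess risk is thus at least $-4\Lambda\xi\,d(\theta)$. If $d(\theta)>1$, it is at least $-R_\nu(\theta^\times)\ge-\Lambda\xi$. ∎

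**Completing the proof.** We may assume $\varepsilon<1$. Take $\Pi$ and $c$ from Lemma B.4, and take $\nu$ from Lemma B.5 with $\gamma=\varepsilon c/2$. The law $\varepsilon\Pi+(1-\varepsilon)\nu$ has excess risk at least $\frac12\varepsilon c\min(1,d(\theta))$. Its only minimizers are therefore $\theta^\times$ and its mirror image.

Replace each atom $(x,y)$ by $\delta_x\otimes\mathrm{Unif}[y-\eta,y+\eta]$ with the same mass. The result is a problem in the sense of Section 2. As $\eta\to0$, its risk converges locally uniformly and stays above a fixed multiple of $R_{\Pi_0}$. So its minimizers exist and approach $\theta^\times$ up to mirror image.

Every atom of $\nu$ satisfies $|y|>|x|$ strictly. For small $\eta$, every minimizer therefore misses all the mass that came from $\nu$, and has coverage at most $\varepsilon$. ∎

### B.6 Proof of Theorem 3.4

**Sufficiency.** By (2) and continuity, $\ell(z,0)=\infty$ for $z\ne0$. A fit with finite risk thus has $zr\ne0$ almost surely. Put $W=\log|z/r|$. Replacing $r$ by $e^tr$ changes the risk by
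$$c\,\mathbb E\big[\rho_\alpha(W-t)-\rho_\alpha(W)\big].$$
The integrand is bounded by $|t|$. The left and right derivatives at $t=0$ are $c(\mathbb P(W<0)-\alpha)$ and $c(\mathbb P(W\le0)-\alpha)$. At a minimizer, therefore,
$$\mathbb P(W<0)\le\alpha\le\mathbb P(W\le0). \tag{10}$$
Both probabilities equal $F$, because $Y$ has a conditional density.

**Necessity.** The hypothesis includes single-input problems, so $\ell$ is valid and (9) is available. Choose a short closed interval $I$ around $y_1$ such that, for $y\in I$, the points $(y,x_1)$ and $(y,r_0)$ are smooth and $\ell(y,x_1)<\ell(y,r_0)$. Consider the normalization of
$$\Pi_0+q\,\delta_{x_1}\otimes\mathrm{Unif}(I).$$

For small $q>0$, its minimizers lie near the four minimizers of $R_{\Pi_0}$. None lies near $\theta^\parallel$ or its mirror image, since there the added term is larger than at $\theta^\times$ and $R_{\Pi_0}$ is no smaller. On a fixed small ball around $\theta^\times$, the risk is $C^2$ with positive definite Hessian. The problem is therefore regular, and its minimizer has a nonconstant $r^*$.

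Apply Lemma B.2 at every $x\in\mathbb R$. As $(x,y)$ ranges over the plane, so does $(z,r)=(y-m^*(x),r^*(x))$. The vector $v$ is a pair of affine functions of $x$, and hence of $r$. So there are constants $a,a',b,b'$ such that, at all smooth points,
$$(a+a'r)\,\partial_z\ell+(b'+br)\,\partial_r\ell=C-\alpha .$$
Average this identity with its value at $(z,-r)$. Permutation invariance leaves
$$a\,\partial_z\ell+b\,r\,\partial_r\ell=C-\alpha. \tag{11}$$

If $b=0$, then $a\neq0$, and $\ell(\cdot,r)$ has the same nonzero slope $-\alpha/a$ on both tails. This contradicts $\ell\ge0$, so $b\ne0$.

Taking jumps in (11) across $z=\pm r$ gives
$$J_\pm(r)\,(br\mp a)=1\qquad\text{for all }r>0 .$$
If $a\ne0$, one of these equations fails at $r=|a/b|$. Hence $a=0$ and $\partial_r\ell=(C-\alpha)/(br)$.

This is also the $r$-derivative of $b^{-1}\rho_\alpha(\log|z/r|)$. For fixed $z\ne0$, the difference of the two functions is continuous on $r>0$ and has zero derivative off finitely many points. It is also even in $r$, so it depends only on $z$. This gives (2) with $c=1/b$. Letting $r\to\infty$ and using $\ell\ge0$ shows that $c>0$. ∎

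### B.7 Proof of Proposition 3.5

Admissibility is immediate.

**Coverage.** Finite risk implies that, almost surely, either $zr\ne0$ or $z=r=0$. Rescaling does not change the loss on the second event. If the first event has positive probability, the argument for (10) applies conditionally on it. The second event counts toward $|z|\le|r|$ and not toward $|z|<|r|$, so both inequalities hold unconditionally.

**Existence.** By Fubini's theorem, the risk is finite for $r\equiv1$ and almost every constant $m$. Identify functions that agree almost surely. Along any unbounded sequence of fits in a finite-dimensional space, some subsequence has $|m(X)|+|r(X)|\to\infty$ with positive probability. Since $\ell^{\log}\to\infty$ as $|z|+|r|\to\infty$, Fatou's lemma shows that the risk is coercive. It is also lower semicontinuous, so it attains its minimum.

**Well-posedness.** Let $Y$ be uniform on $[-T,T]$. Up to a constant, the risk is $\mathbb E\rho_\alpha(\log|z/r|)+\lambda m^2$. Its value at $(0,\alpha T)$ does not depend on $T$. So for large $T$, every minimizer has $|m|<(1-\alpha)T$, and exact coverage then forces $|r|=\alpha T$.

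Where $|m|+|r|<T$ and $r\neq0$, the risk is, up to a constant,
$$\alpha\,\mathbb E\log|Y-m|+\lambda m^2-\alpha\log|r|+|r|/T .$$
The derivative of $\mathbb E\log|Y-m|$ is $\frac1{2T}\log\frac{T+m}{T-m}$. Hence $(0,\pm\alpha T)$ are the only minimizers, and the Hessian there is positive definite. ∎

### B.8 Proof of Proposition 3.6

For fixed $z$, the minimum of (4) over $r$ is $0$, attained at $|r|=|z|/(1-\alpha)$. So the loss is nonnegative. The other conditions of admissibility, and local Lipschitz continuity, are immediate.

The function $r\mapsto(|r|-|z|)_+^2$ has a Lipschitz derivative, and its second derivative is $2\,\mathbb I_{|r|>|z|}$ almost everywhere. At a minimizer, shifting the intercept of $r$ by $\pm t$ with $t>0$ gives
$$0\le\frac{R(m,r+t)+R(m,r-t)-2R(m,r)}{2t^2}\le\mathbb P(|z|<|r|+t)-\alpha .$$
Letting $t\downarrow0$ proves $F\ge\alpha$.

In a single-input problem this implies $r\neq0$. Stationarity in $r$ then gives $\alpha|r|=\mathbb E(|r|-|z|)_+<|r|F$, so $F>\alpha$. ∎
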